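\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\SRAT}{\mathit{SRAT}}
\newcommand{\Supp}{\mathit{Supp}}

\begin{document}

\title{Implementation Theory with Translucent Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{translucent} player, in the sense of Halpern and Pass, may expect a
change in her strategy to change what the others do. We ask which social
choice rules can be implemented with such players. We consider finite
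mechanisms in finite complete-information environments with lotteries and
unrestricted transfers. The desired outcome must result whenever common
counterfactual belief of rationality holds and counterfactual beliefs are
within $\eps$ of actual beliefs.

Every implementable injective rule satisfies \emph{$\eps$-monotonicity}, a
strengthening of Maskin monotonicity. The condition is also sufficient if some
player whose preferences identify the state has a twin. In general it is not
sufficient, because of a second obstruction that arises even when the players'
interests are opposed. This leads to a dichotomy. Suppose that $\eps>0$, every
player's preferences identify the state, and there are more states than
players. Then all payment rules with values in a linear space $L$ can be
approximately implemented if and only if $L$ is zero-sum, for some positive
weights, on a nonempty \emph{proper} subset of the players. Budget balance
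among all players but one is enough; budget balance among all players is not.
\end{abstract}

\section{Introduction}

Two firms are in court. Both know whether firm 1 has wronged firm 2, firm 2
has wronged firm 1, or nobody is at fault. The judge does not know. She wants
the firm at fault, if there is one, to pay damages $K$ to the other. She can
question the firms, fine them, and reward them. She can also decide a side
issue, say who keeps a disputed patent, whose value to each firm depends on the
facts.

Under the usual assumptions, the side issue gives her all the leverage that she
needs. However large $K$ is, she can design a procedure in which rational firms
reveal the truth. But suppose that each firm thinks that a change in its legal
strategy might be noticed by the other side, with probability at most $\eps$.
We show that once $K$ exceeds a constant multiple of $1/\eps$, \emph{no} finite
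procedure reliably produces the right verdict, even approximately. This is so
although the firms have no common interest in a wrong verdict: whatever one
gains, the other loses.

Now replace one of the firms by two partners who split its gains and losses
equally. The judge has no new information, and nobody in the room is neutral.
Yet she can now obtain the right verdict exactly, for every $K$, even if the
parties think that every deviation might be noticed.

Our aim is to explain these facts. \citet{HP} model players who believe that
their deviations may be noticed, and call them \emph{translucent}. They show
that \emph{common counterfactual belief of rationality} (CCBR) corresponds to
iterated deletion of minimax dominated strategies, and they propose measuring
translucency by a bound $\eps$ on the distance between a player's actual and
counterfactual beliefs. They take the game as given. We take the point of view
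of someone who chooses the game, and ask: \emph{which social choice rules can
be implemented if all that we know about the players is that CCBR holds, with
translucency at most $\eps$?}

We work with finite mechanisms in finite complete-information environments with
lotteries and unrestricted transfers. Call a player \emph{separating} if her
preferences are different in different states; for generic valuations, every
player is. Our results are as follows.
\begin{itemize}
\item Every implementable injective rule is \emph{$\eps$-monotonic}.
Conversely, a rule is implementable if it is $\eps$-monotonic without the help
of some separating player. Thus, for injective rules, $\eps$-monotonicity
characterizes implementability whenever a separating player has a twin
(Theorem~\ref{thm:main}).

\item Suppose that all players are separating, and that the rule is injective
and uses lotteries of full support. Say that a player \emph{objects} to a lie
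if $\eps$ times her gain from the lie is less than $1-\eps$ times the most that
she can be offered for exposing it. Then one objector to each lie is necessary,
and two are sufficient (Corollary~\ref{cor:objectors}). At $\eps=0$ everyone
objects to every lie. At $\eps=1$ only those whom the lie hurts object.

\item One objector is not sufficient. Suppose that $\eps>0$, all players are
separating, and there are more states than players. Then every payment rule
with values in a linear space $L$ can be approximately implemented if and only
if some nonempty proper subset of the players has a positively weighted total
payment of zero throughout $L$ (Theorem~\ref{thm:payments}). The answer is the
same for all $\eps>0$, whereas at $\eps=0$ there is no restriction on $L$.
\end{itemize}

The case $\eps=0$ is implementation in rationalizable strategies, which is well
understood. \citet{Maskin} introduced monotonicity as the key condition for
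Nash implementation. \citet{BMT} adapted it to rationalizability, and
\citet{Xiong} gave a complete characterization. The closest result to ours is
that of \citet{CKSX}, who show that, with lotteries and transfers, a variant of
Maskin monotonicity characterizes rationalizable implementation by finite
mechanisms. If approximation is allowed, \citet{AM} show that, with three or
more players and mild domain conditions, every rule can be implemented. We
borrow two devices from this literature: Maskin's use of a preference reversal
to expose a lie, and Abreu and Matsushima's lotteries that make a player reveal
her preferences. But we cannot use them in the customary way, as small
incentives added to a larger game. To a translucent player, a small incentive
is outweighed by a small chance of a large reaction.

Several papers study other consequences of observable deviations.
\citet{Salcedo} independently defined a counterfactual notion of
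rationalizability, and asks which outcomes of a fixed game can be sustained by
arranging its timing and information. \citet{CH} use translucency to explain
cooperation in social dilemmas, and \citet{PZ} study higher-order uncertainty
about whether actions are observed. \citet{HPZ} design mechanisms for privately
informed players whose moves may leak. They require that \emph{some}
equilibrium achieve the designer's goal under each pattern of leakage, while we
require that \emph{all} play consistent with CCBR do so. Finally, minimax
domination compares a worst case with a best case, as does the obvious
dominance of \citet{Li}. To our knowledge, full implementation under CCBR has
not been studied for any $\eps>0$.

\section{Counterfactual Structures and Mechanisms}

\subsection{Common Counterfactual Belief of Rationality}

We first review the model of \citet{HP}. Let $\Gamma$ be a finite game with
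$n\ge2$ players and strategy sets $\Sigma_i$. A \emph{counterfactual structure}
has a finite set of \emph{worlds}. (We reserve the word ``state'' for the facts
that the designer wants to learn.) Each world $\omega$ specifies a strategy
profile and, for each player $i$, a distribution $\PR_i(\omega)$ on worlds that
gives probability 1 to $i$'s own strategy and beliefs. There is also a function
$f$ such that $f(\omega,i,\sigma_i')$ is a world where $i$ plays $\sigma_i'$;
it is $\omega$ itself if $i$ plays $\sigma_i'$ at $\omega$. Player $i$'s
\emph{counterfactual belief} for $\sigma_i'$ is the image of $\PR_i(\omega)$
under $f(\cdot,i,\sigma_i')$. She is \emph{rational} if no $\sigma_i'$,
evaluated under its counterfactual belief, does better than her actual strategy
does under her actual belief.

The condition $\SRAT_i^0$ always holds. The condition $\SRAT_i^{k+1}$ holds if
$i$ is rational and each of her counterfactual beliefs gives probability 1 to
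$\bigwedge_{j\ne i}\SRAT_j^k$. CCBR holds if $\SRAT_i^k$ holds for all $i$ and
$k$. For $\eps\in[0,1]$, a structure is \emph{$\eps$-counterfactual} if, at
every world, each counterfactual belief of each player about the others'
strategies and beliefs is within $\eps$ of her actual belief about them, in
total variation distance.

It is convenient to restate this in terms of strategies alone. Fix $\eps$, and
let $Z=Z_1\times\cdots\times Z_n$ be a nonempty set of profiles.

\begin{definition}
A strategy $\sigma_i\in\Sigma_i$ is \emph{justified by $Z$} if there is a
distribution $\mu$ on $Z_{-i}$ such that, for every $\sigma_i'\in\Sigma_i$,
some distribution $\mu'$ on $Z_{-i}$ within $\eps$ of $\mu$ satisfies
$u_i(\sigma_i,\mu)\ge u_i(\sigma_i',\mu')$. The set $Z$ is \emph{stable} if it
justifies every strategy in every $Z_i$.
\end{definition}

Let $Z^0$ be the set of all profiles, and let $Z_i^{k+1}$ consist of all
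strategies of $i$ justified by $Z^k$. Larger sets justify more strategies, so
the sequence decreases to the largest stable set $Z^\infty$. We say that the
members of $Z^\infty$ \emph{survive}. A best response to a distribution on
$Z_{-i}$ is justified by $Z$, so the support of every mixed Nash equilibrium
survives. On the other hand, $\sigma_i$ is not justified by $Z$ if it is
\emph{minimax dominated} with respect to $Z_{-i}$, that is, if its best payoff
against $Z_{-i}$ is less than the worst payoff of some other strategy against
$Z_{-i}$.

The next lemma is a routine adaptation of Halpern and Pass's characterization
of CCBR, which is the case $\eps=1$. We prove it for completeness.

\begin{lemma}\label{lem:ccbr}
A profile is played at a world satisfying CCBR in some $\eps$-counterfactual
structure iff it survives.
\end{lemma}

\begin{proof}
We show by induction that if $\SRAT_i^k$ holds, then $i$'s strategy is in
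$Z_i^k$. This is trivial for $k=0$. If $\SRAT_i^{k+1}$ holds, then $i$'s
counterfactual beliefs, which include her actual belief, induce distributions
on $Z_{-i}^k$. Each is within $\eps$ of the actual one. Since $i$ is rational,
$Z^k$ justifies her strategy.

Conversely, for $\sigma_i\in Z_i^\infty$, let $\mu_{\sigma_i,\sigma_i}$ be a
belief that justifies $\sigma_i$ in $Z^\infty$, and let
$\mu_{\sigma_i,\sigma_i'}$ be the accompanying belief for
$\sigma_i'\ne\sigma_i$. For $\sigma_i\notin Z_i^\infty$, let all the
$\mu_{\sigma_i,\sigma_i'}$ be one fixed distribution on $Z_{-i}^\infty$. The
worlds are the triples $(i,\sigma_i,r)$ with $r:\Sigma_i\to Z_{-i}^\infty$, and
the profile played at $(i,\sigma_i,r)$ is $(\sigma_i,r(\sigma_i))$. At any
world where $j$ plays $\sigma_j$, her belief is the distribution of
$(j,\sigma_j,r)$ when each $r(\sigma_j')$ is drawn independently from
$\mu_{\sigma_j,\sigma_j'}$. Let
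$f((j,\sigma_j,r),j,\sigma_j')=(j,\sigma_j',r)$. The other values of $f$ do not
affect counterfactual beliefs, and can be chosen in any admissible way.

Each player's beliefs are determined by her strategy, so the structure is
$\eps$-counterfactual. A player whose strategy survives is rational, and
counterfactually believes that the others' strategies survive. By induction,
she satisfies $\SRAT^k_j$ for all $k$. Finally, every surviving profile is
played at some world.
\end{proof}

\subsection{Implementation}

An \emph{environment} consists of a finite set $\Theta$ of at least two states,
a finite set $A$ of alternatives, and valuations $v_i:A\times\Theta\to\R$,
extended to lotteries by taking expectations. An \emph{outcome} is a pair
$y=(x,t)$, where $x$ is a lottery on $A$ and $t\in\R^n$ is a vector of
transfers. Player $i$'s utility is $u_i(y,\theta)=v_i(x,\theta)+t_i$. A
\emph{rule} $F$ assigns an outcome $F(\theta)=(x(\theta),t(\theta))$ to each
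state; it is \emph{interior} if every $x(\theta)$ has full support. We write
$U_i(\theta)=u_i(F(\theta),\theta)$.

A \emph{mechanism} consists of a finite strategy set for each player and a map
from profiles to outcomes. The state is commonly known to the players, so a
mechanism determines a finite game at each state.

\begin{definition}
$F$ is \emph{$\eps$-implementable} if there is a mechanism in which, for all
$\theta$, every profile that survives at $\theta$ yields $F(\theta)$. It is
\emph{virtually $\eps$-implementable} if, for every $\delta>0$, there is a
mechanism in which every such profile yields an outcome within Euclidean
distance $\delta$ of $F(\theta)$.
\end{definition}

By Lemma~\ref{lem:ccbr}, this is implementation under CCBR in
$\eps$-counterfactual structures. A mechanism that works for $\eps$ also works
for all smaller values, and $\eps=1$ places no restriction on counterfactual
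beliefs.

Player $i$ is \emph{separating} if $v_i(\cdot,\theta)-v_i(\cdot,\theta')$ is
not constant on $A$ whenever $\theta\ne\theta'$. An environment is separating
if all its players are. If $|A|\ge2$, this excludes only a finite union of
proper subspaces of valuations. The following is a standard construction, in
the spirit of \citet{AM}; it is a quadratic scoring rule.

\begin{lemma}\label{lem:menu}
If $i$ is separating, then there are lotteries $\ell(\theta)$ of full support
and numbers $p(\theta)$ such that
$v_i(\ell(\theta),\theta)+p(\theta)>v_i(\ell(\theta'),\theta)+p(\theta')$ for
all $\theta'\ne\theta$.
\end{lemma}

\begin{proof}
Let $w(\theta)\in\R^A$ be $v_i(\cdot,\theta)$ minus its average over $A$. These
vectors are distinct. For small $\kappa>0$, let $\ell(\theta)$ be the uniform
lottery plus $\kappa w(\theta)$, and let $p(\theta)=-\kappa\|w(\theta)\|^2/2$.
The difference between the two sides is $\kappa\|w(\theta)-w(\theta')\|^2/2$.
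\end{proof}

\section{Characterizing Implementable Rules}

We begin by expressing Maskin's condition in our notation. A \emph{lie} is a
pair $(\theta,\theta')$ of distinct states: the truth is $\theta$, but the
players act as if it were $\theta'$. The designer can offer player $i$ a reward
for exposing the lie, provided that the reward does not tempt her when
$\theta'$ is true. The most that such a reward can be worth is
\begin{align*}
\gamma_i(\theta,\theta')
 &=\max\{u_i(y,\theta): u_i(y,\theta')\le U_i(\theta')\}\\
 &=U_i(\theta')+\max_{a\in A}\,[v_i(a,\theta)-v_i(a,\theta')].
\end{align*}
Let $a_i(\theta,\theta')$ be an alternative that attains the last maximum. Note
that $\gamma_i(\theta,\theta)=U_i(\theta)$. An injective rule is Maskin
monotonic iff, for every lie, some player has
$\gamma_i(\theta,\theta')>u_i(F(\theta'),\theta)$.

A translucent player has more to consider. If she is seen preparing to expose
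one lie, then the others may switch to a different lie, or to the truth. We
must therefore consider sets of lies that might support one another.

\begin{definition}
$F$ is \emph{$\eps$-monotonic via} a set $I$ of players if, for every $\theta$
and every $S\subseteq\Theta$ with $\theta\in S$ and $|S|\ge2$, there are
$i\in I$ and $\theta'\in S$ such that
\begin{equation}\label{eq:mon}
(1-\eps)\,\gamma_i(\theta,\theta')+\eps\min_{\theta''\in S}\gamma_i(\theta,\theta'')
>u_i(F(\theta'),\theta).
\end{equation}
It is \emph{$\eps$-monotonic} if this holds with $I=\{1,\ldots,n\}$.
\end{definition}

Inequality (\ref{eq:mon}) never holds with $\theta'=\theta$. Say that two
players are \emph{twins} if they have the same valuation and $F$ gives them
equal transfers in every state.

\begin{theorem}\label{thm:main}
Let $\eps\in[0,1]$. Suppose that $F$ is injective and that some separating
player has a twin. The following are equivalent:
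\begin{enumerate}
\item[(a)] $F$ is $\eps$-implementable;
\item[(b)] $F$ is $\eps$-monotonic;
\item[(c)] $F$ is $\eps$-implementable by a mechanism in which each player has
$2|\Theta|$ strategies.
\end{enumerate}
\end{theorem}

Clearly (c) implies (a). We prove the other two implications under weaker
hypotheses. Proposition~\ref{pro:nec} shows that (a) implies (b). Twins satisfy
the same instances of (\ref{eq:mon}), so Theorem~\ref{thm:suff} shows that (b)
implies (c).

\subsection{Necessity}

The argument uses one equilibrium as a threat to sustain another, as in
repeated games \citep{Friedman}.

\begin{proposition}\label{pro:nec}
Every injective $\eps$-implementable rule is $\eps$-monotonic.
\end{proposition}

\begin{proof}
Fix a mechanism that implements $F$, and a mixed Nash equilibrium
$\alpha^{\theta'}$ at each state $\theta'$. Every profile in its support yields
$F(\theta')$. Thus, against $\alpha_{-i}^{\theta'}$, no strategy of $i$ earns
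more than $U_i(\theta')$ at $\theta'$, and so none earns more than
$\gamma_i(\theta,\theta')$ at $\theta$.

Suppose that the condition fails for $\theta$ and $S$. Let
$Y_i=\bigcup_{\theta'\in S}\Supp(\alpha_i^{\theta'})$. Given $\theta'\in S$ and
$\sigma_i\in\Supp(\alpha_i^{\theta'})$, let $\theta''$ minimize
$\gamma_i(\theta,\cdot)$ on $S$, and take
\[
\mu=\alpha_{-i}^{\theta'},\qquad
\mu'=(1-\eps)\,\alpha_{-i}^{\theta'}+\eps\,\alpha_{-i}^{\theta''}.
\]
At $\theta$, strategy $\sigma_i$ earns the right-hand side of (\ref{eq:mon})
against $\mu$, and every strategy earns at most the left-hand side against
$\mu'$. Since (\ref{eq:mon}) fails, $Y$ justifies $\sigma_i$. Hence $Y$ is
stable at $\theta$, and $F(\theta')=F(\theta)$ for all $\theta'\in S$. This
contradicts injectivity.
\end{proof}

\subsection{Sufficiency}

The difficulty in the converse is that challenges can sustain one another. A
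player will challenge a lie only if she is protected against whatever the
others might do in response, including making challenges of their own. But this
protection gives her a reason to make false challenges too. We solve the
problem by taking a player who is not needed as a challenger and making her the
chair. The chair either proposes a state, or withdraws and reveals the state
through her choice of lottery. A challenger's protection depends only on what
the chair does.

\begin{theorem}\label{thm:suff}
If player $n$ is separating and $F$ is $\eps$-monotonic via
$\{1,\ldots,n-1\}$, then $F$ is $\eps$-implementable by a mechanism in which
each player has $2|\Theta|$ strategies.
\end{theorem}

\begin{proof}
Take $\ell$ and $p$ from Lemma~\ref{lem:menu} for player $n$. By subtracting a
constant from $p$, we can assume that
$v_n(\ell(\theta),\theta)+p(\theta)<U_n(\theta)$ for all $\theta$. Choose
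$\eta>0$ so that each of the finitely many true instances of (\ref{eq:mon})
holds with a margin greater than $2\eta$. Let $C$ bound the absolute values of
all numbers of the form $\gamma_i(\theta,\theta')$, $u_i(F(\theta'),\theta)$,
$U_i(\theta)-\eta$, and $v_n(\ell(\theta'),\theta)+p(\theta')$.

To \emph{fine} a player is to charge her a fixed amount so large that her
utility is below $-3C$, whatever the lottery and the state. To \emph{give $i$
the value $w$ at $\psi$} is to give her the transfer $w-v_i(x,\psi)$, where $x$
is the lottery that the mechanism selects.

Each player names a state, and either \emph{signs} it or \emph{claims} it.
There are two cases.
\begin{itemize}
\item \emph{Player $n$ claims $\phi$.} The lottery is $\ell(\phi)$, and $n$
receives $p(\phi)$. A player $i<n$ who signs $\phi$ is given the value
$U_i(\phi)$ at $\phi$. One who claims $\phi$ is given the value
$U_i(\phi)-\eta$ at $\phi$. Everyone else is fined.

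\item \emph{Player $n$ signs $\phi$.} A \emph{challenger} is a player who
claims a state other than $\phi$. If there is none, the lottery is $x(\phi)$.
Otherwise, if the challenger with the smallest index is $i$ and she claims
$\psi$, then $a_i(\psi,\phi)$ is chosen. Transfers are as follows.
\begin{itemize}
\item Each challenger $i$ is given the value $\gamma_i(\psi,\phi)-2\eta$ at
$\psi$, where $\psi$ is the state that she claims.
\item A player $i$ who claims $\phi$ is given the value $U_i(\phi)-\eta$ at
$\phi$.
\item A player $i<n$ who signs $\phi$ receives $t_i(\phi)$ if there is no
challenger.
\item Player $n$ receives $t_n(\phi)$ if everyone signs $\phi$.
\item Everyone else is fined.
\end{itemize}
\end{itemize}
If everyone signs $\theta$, the outcome is $F(\theta)$. Let $\theta$ be the
true state and let $Z$ be the set of surviving profiles. Using the stability of
$Z$, we show that everyone signs $\theta$.

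\paragraph{Step 1: Player $n$ makes no false claim.}
Her payoff from a claim does not depend on the other players. By
Lemma~\ref{lem:menu}, claiming $\theta$ minimax dominates every other claim.
Moreover, if signing $\phi$ is in $Z_n$, then signing $\phi$ is in $Z_i$ for
all $i$. For otherwise $n$ is certain to be fined when she signs $\phi$, and
claiming $\theta$ minimax dominates doing so.

\paragraph{Step 2: Player $n$ signs no false state.}
Let $S$ consist of $\theta$ and all the states that $n$ signs in $Z_n$, and
suppose that $|S|\ge2$. Choose $i<n$ and $\theta'\in S$ satisfying
(\ref{eq:mon}). Then $\theta'\ne\theta$, so by Step 1, signing $\theta'$ is in
$Z_i$. Write
\[
\bar u=u_i(F(\theta'),\theta),\qquad \bar\gamma=\gamma_i(\theta,\theta'),\qquad
m=\min_{\theta''\in S}\gamma_i(\theta,\theta'').
\]
Let $\mu$ be any distribution on $Z_{-i}$, and let $q$ be the probability under
$\mu$ that $n$ signs $\theta'$. By signing $\theta'$, player $i$ gets at most
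$\bar u$ if $n$ signs $\theta'$, and is fined otherwise. Since
$-3C\le\bar u-(\bar\gamma-m)$, her expected payoff is at most
\begin{equation}\label{eq:sign}
\bar u-(1-q)(\bar\gamma-m).
\end{equation}
Suppose that she claims $\theta$ instead. She gets
$\gamma_i(\theta,\theta)-\eta$ if $n$ names $\theta$, and
$\gamma_i(\theta,\phi)-2\eta$ if $n$ signs $\phi\ne\theta$. Thus she gets at
least $m-2\eta$ against all of $Z_{-i}$, and gets $\bar\gamma-2\eta$ if $n$
signs $\theta'$. Under any $\mu'$ on $Z_{-i}$ within $\eps$ of $\mu$, the
latter event has probability at least $q-\eps$. Her expected payoff is
therefore at least
\[
m-2\eta+(q-\eps)(\bar\gamma-m)
=\bigl[(1-\eps)\bar\gamma+\eps m-2\eta\bigr]-(1-q)(\bar\gamma-m).
\]
By the choice of $\eta$, this exceeds (\ref{eq:sign}). So $Z$ does not justify
signing $\theta'$, a contradiction. We conclude that every strategy in $Z_n$
names $\theta$.

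\paragraph{Step 3: Nobody else names a false state.}
For $i<n$, claiming $\theta$ now yields exactly $U_i(\theta)-\eta$ against
$Z_{-i}$. Signing a false state always leads to a fine, so it is minimax
dominated. We exclude false claims by induction on $i$. Suppose that no player
before $i$ makes a false claim in $Z$, and that $i$ claims $\psi\ne\theta$. If
$n$ claims $\theta$, then $i$ is fined. If $n$ signs $\theta$, then $i$ is the
first challenger, so $a=a_i(\psi,\theta)$ is chosen, and her utility is
\[
v_i(a,\theta)+\gamma_i(\psi,\theta)-2\eta-v_i(a,\psi)=U_i(\theta)-2\eta.
\]
Thus claiming $\psi$ is minimax dominated by claiming $\theta$.

\paragraph{Step 4: Everyone signs.}
There are no challengers in $Z$, so a player $i<n$ who signs $\theta$ gets
exactly $U_i(\theta)$. This minimax dominates claiming $\theta$. Hence all
players $i<n$ sign $\theta$. Player $n$ then gets $U_n(\theta)$ by signing
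$\theta$, which is more than she gets by claiming it.
\end{proof}

\subsection{Counting Objectors}

For interior rules in separating environments, lies can be examined one at a
time. For a lie $(\theta,\theta')$, let
\begin{align*}
c_i(\theta,\theta')&=u_i(F(\theta'),\theta)-U_i(\theta),\\
b_i(\theta,\theta')&=\gamma_i(\theta,\theta')-u_i(F(\theta'),\theta).
\end{align*}
Thus $c_i$ is $i$'s gain from the lie, and $b_i\ge0$ is the largest bonus that
she can be offered for exposing it. If $i$ is separating and $F$ is interior,
then $b_i>0$, since a nonconstant function has a maximum greater than its
expectation under a lottery of full support. Player $i$ \emph{objects} to the
lie if $\eps c_i<(1-\eps)b_i$. Note that
\begin{equation}\label{eq:object}
(1-\eps)b_i-\eps c_i
=(1-\eps)\gamma_i(\theta,\theta')+\eps U_i(\theta)-u_i(F(\theta'),\theta).
\end{equation}

\begin{proposition}\label{pro:pairs}
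In a separating environment, an interior rule is $\eps$-monotonic via $I$ iff
every lie has an objector in $I$.
\end{proposition}

\begin{proof}
For the ``only if'' direction, take $S=\{\theta,\theta'\}$. The minimum in
(\ref{eq:mon}) is at most $U_i(\theta)$, so (\ref{eq:object}) is positive for
the player who satisfies (\ref{eq:mon}).

For the ``if'' direction, fix $\theta$ and $S$. Choose $\theta'\ne\theta$ in
$S$ and an objector $i\in I$ to $(\theta,\theta')$. If $\gamma_i(\theta,\cdot)$
is minimized on $S$ at $\theta$, then (\ref{eq:mon}) follows from
(\ref{eq:object}). Otherwise it is minimized at some $\theta''\ne\theta$. With
$\theta''$ in place of $\theta'$, inequality (\ref{eq:mon}) says that
$b_i(\theta,\theta'')>0$, which is true.
\end{proof}

\begin{corollary}\label{cor:objectors}
Let $F$ be an interior injective rule in a separating environment.
\begin{enumerate}
\item[(a)] If $F$ is $\eps$-implementable, then every lie has an objector.
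\item[(b)] If every lie has two objectors, then $F$ is $\eps$-implementable.
\item[(c)] Let
\[
\eps^*=\min_{\theta\ne\theta'}\ \max_i\
\frac{b_i(\theta,\theta')}{b_i(\theta,\theta')+\max\{c_i(\theta,\theta'),0\}}.
\]
If $\eps<\eps^*$ and some two players are twins, then $F$ is
$\eps$-implementable. If $\eps>\eps^*$, then $F$ is not even virtually
$\eps$-implementable.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Propositions~\ref{pro:nec} and~\ref{pro:pairs}. In (b),
every lie has an objector other than $n$, so Proposition~\ref{pro:pairs} and
Theorem~\ref{thm:suff} apply. If $\eps<\eps^*$, then every lie has an objector,
so the first half of (c) follows in the same way from Theorem~\ref{thm:main}.

If $\eps>\eps^*$, then (\ref{eq:object}) is negative for some lie
$(\theta,\theta')$ and all $i$. Take a mechanism that implements $F$ to within
$\delta$, with Nash equilibria $\alpha^\theta$ and $\alpha^{\theta'}$. At
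$\theta$, a strategy in $\Supp(\alpha_i^{\theta'})$ earns at least
$u_i(F(\theta'),\theta)-O(\delta)$ against $\alpha_{-i}^{\theta'}$. As in
Proposition~\ref{pro:nec}, every strategy earns at most
$(1-\eps)\gamma_i(\theta,\theta')+\eps U_i(\theta)+O(\delta)$ against
$(1-\eps)\alpha_{-i}^{\theta'}+\eps\alpha_{-i}^{\theta}$. The implied constants
depend only on the environment. The strategies in $\Supp(\alpha_i^\theta)$ are
best responses to $\alpha_{-i}^\theta$. So, for small $\delta$, the product of
the sets $\Supp(\alpha_i^\theta)\cup\Supp(\alpha_i^{\theta'})$ is stable at
$\theta$. Then $F(\theta)$ and $F(\theta')$ are within $2\delta$ of each other,
which is false for small $\delta$.
\end{proof}

At $\eps=0$, every player objects to every lie. Thus, by
Proposition~\ref{pro:pairs} and Theorem~\ref{thm:suff}, all interior rules in a
separating environment are implementable, and all rules are virtually
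implementable, as one expects from \citet{AM}. Part (c) shows that this
conclusion fails for every $\eps>0$.

\section{Characterizing Implementable Payment Schemes}

The obstruction in Corollary~\ref{cor:objectors}(c) is a lie that benefits
everyone. One might guess that it is the only one, and that the chair in
Theorem~\ref{thm:suff} is merely a convenience. We now show that this is not
so. Let
\[
D=\max_{i,\theta,\theta',a,a'}\
\bigl([v_i(a,\theta)-v_i(a',\theta)]-[v_i(a,\theta')-v_i(a',\theta')]\bigr).
\]
A change of state changes the difference in a player's utility between any two
outcomes by at most $D$. Note that $D$ does not depend on the rule.

\begin{theorem}\label{thm:obstruction}
Let $\eps\in(0,1]$. Suppose that there are states
$\theta_0,\theta_1,\ldots,\theta_n$ such that
$c_j(\theta_i,\theta_0)>2D/\eps$ for all distinct players $i$ and $j$. Then $F$
is not virtually $\eps$-implementable.
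\end{theorem}

The idea is that, at $\theta_i$, only player $i$ can be induced to expose the
lie $\theta_0$. She will do so only if she has a strategy that protects her
against every reaction that has not yet been ruled out. We show that all $n$ of
these protections are in force at once in an equilibrium of an auxiliary game,
in which each player $i$ has her preferences from $\theta_i$. That equilibrium
is too good for the players to be eliminated.

\begin{proof}
Suppose that a mechanism implements $F$ to within $\delta$, where $\delta$ is
so small that $u_j(y,\theta_i)-u_j(y',\theta_i)>2D/\eps$ whenever $j\ne i$, $y$
is within $\delta$ of $F(\theta_0)$, and $y'$ is within $\delta$ of
$F(\theta_i)$. For $k=0,\ldots,n$, let $\alpha^k$ be a mixed Nash equilibrium
at $\theta_k$. Add a constant to each player's utility in each state, so that
$\alpha^0$ gives every player expected utility 0 in every state. This does not
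affect which strategies are justified. Then:
\begin{enumerate}
\item[(i)] a player's utilities from one outcome in two states differ by at
most $D$;
\item[(ii)] at $\theta_i$, every surviving profile gives every $j\ne i$ less
than $-2D/\eps$.
\end{enumerate}
We use the following observation three times.
\begin{enumerate}
\item[$(*)$] Let $j\ne i$, let $R$ be a product set containing
$\Supp(\alpha^i)$, and let $\mu$ be a distribution on $R_{-j}$. Suppose that
$\sigma_j$ is a best response to $\mu$ at some state, and earns
$z\ge-D-D/\eps$ against $\mu$ at $\theta_i$. Then $R$ justifies $\sigma_j$ at
$\theta_i$.
\end{enumerate}
Indeed, at $\theta_i$, every strategy earns at most $z+D$ against $\mu$. By
(ii) and the equilibrium property, every strategy earns less than $-2D/\eps$
against $\alpha_{-j}^i$. So, against $(1-\eps)\mu+\eps\alpha_{-j}^i$, it earns
at most
\[
(1-\eps)(z+D)-2D=z-\eps z-(1+\eps)D\le z.
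\]

\paragraph{Step 1: Each player has a safe strategy.}
Fix a player $i$. By (ii), $\Supp(\alpha^0)$ does not survive in its entirety
at $\theta_i$. Let $R^i$ be the last of the sets $Z^0,Z^1,\ldots$ for
$\theta_i$ that contains $\Supp(\alpha^0)$. Then $R^i$ contains
$\Supp(\alpha^i)$, and contains every strategy that it justifies at $\theta_i$.

By the choice of $R^i$, some strategy $\sigma_j\in\Supp(\alpha_j^0)$ of some
player $j$ is not justified by $R^i$ at $\theta_i$. At $\theta_0$, this
strategy is a best response to $\alpha_{-j}^0$ and earns 0. By (i), it earns
some $z\ge-D$ against $\alpha_{-j}^0$ at $\theta_i$. By $(*)$, we must have
$j=i$. Since the belief $\alpha_{-i}^0$ does not justify $\sigma_i$, there is a
strategy $h_i$ that earns more than $z$ at $\theta_i$ against
$(1-\eps)\alpha_{-i}^0+\eps\tau_{-i}$, for every $\tau_{-i}\in R_{-i}^i$.
Against $\alpha_{-i}^0$, it earns at most $z+D$. It follows that, at $\theta_i$
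and against every $\tau_{-i}\in R_{-i}^i$, strategy $h_i$ earns more than
\[
z-(1-\eps)D/\eps\ \ge\ -D/\eps.
\]

\paragraph{Step 2: A set closed under best responses.}
Let $Y=R^1\cap\cdots\cap R^n$. This is a product set, and it is nonempty since
it contains $\Supp(\alpha^0)$. Let $\mu$ be a distribution on $Y_{-j}$, and let
$\sigma_j$ be a best response to $\mu$ at $\theta_j$, among all of $j$'s
strategies. We claim that $\sigma_j\in Y_j$. Being a best response, it is
justified by $R^j$ at $\theta_j$, so it is in $R_j^j$. It does at least as well
as $h_j$, so it earns more than $-D/\eps$ against $\mu$ at $\theta_j$. By (i),
\begin{equation}\label{eq:high}
\sigma_j\text{ earns more than }-D-D/\eps\text{ against }\mu\text{ in every state.}
\end{equation}
By $(*)$, it is in $R_j^i$ for every $i\ne j$. This proves the claim.

\paragraph{Step 3: An unwanted stable set.}
Consider the game with strategy sets $Y_1,\ldots,Y_n$ in which each player $j$
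has her utility from state $\theta_j$. Let $\beta$ be a mixed Nash equilibrium
of this game. By Step 2, $Y_j$ contains an unrestricted best response to
$\beta_{-j}$ at $\theta_j$. So every strategy in $\Supp(\beta_j)$ is such a
best response, and satisfies (\ref{eq:high}) with $\mu=\beta_{-j}$.

Let $W_j=\Supp(\beta_j)\cup\Supp(\alpha_j^1)$. The set $W$ is stable at
$\theta_1$: the strategies in $\Supp(\beta_1)$ and in each $\Supp(\alpha_j^1)$
are best responses at $\theta_1$ to distributions on $W$, and the others are
justified by $(*)$. Thus $\Supp(\beta)$ survives at $\theta_1$. But by
(\ref{eq:high}), player 2's expected utility from $\beta$ at $\theta_1$ exceeds
$-D-D/\eps\ge-2D/\eps$. This contradicts (ii).
\end{proof}

\begin{example}
Return to the lawsuit. There are two separating players and three states. The
rule uses one fixed lottery of full support. Nobody pays at $\theta_0$, and
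firm $i$ receives $K>0$ from the other firm at $\theta_i$. Every lie hurts one
of the firms, so by Proposition~\ref{pro:pairs}, the rule is $\eps$-monotonic
for every $\eps$. However, $c_2(\theta_1,\theta_0)=c_1(\theta_2,\theta_0)=K$,
so the rule is not virtually $\eps$-implementable if $\eps K>2D$. In
particular, the twin cannot be dropped from Theorem~\ref{thm:main}.

Let $b>0$ be the smallest of the bonuses $b_i(\theta,\theta')$; it does not
depend on $K$. If $\eps K<(1-\eps)b$, then both firms object to every lie, and
the rule is $\eps$-implementable. So the largest enforceable damages are of
order $1/\eps$ as $\eps\to0$. If firm 2 is replaced by two separating twins who
each bear half of its transfer, then by Theorem~\ref{thm:main}, the rule is
$\eps$-implementable for all $K$ and $\eps$.
\end{example}

The rule in the example is efficient, so efficiency is not enough. By contrast,
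it is enough to maximize a welfare function that ignores someone.

\begin{proposition}\label{pro:welfare}
Let the environment be separating, and let $\lambda\in\R^n$ be nonnegative and
nonzero, with at least one zero coordinate. If
$\sum_i\lambda_iu_i(F(\theta),\theta)\ge\sum_i\lambda_iu_i(F(\theta'),\theta)$
for all $\theta$ and $\theta'$, then $F$ is virtually $1$-implementable.
\end{proposition}

\begin{proof}
Number the players so that $\lambda_1>0$ and $\lambda_n=0$. Take $\ell$ and $p$
from Lemma~\ref{lem:menu} for player 1, and let $H(\theta)$ be the outcome with
lottery $\ell(\theta)$ and transfers $(p(\theta),0,\ldots,0)$. For
$0<\delta<1$, the rule $F_\delta=(1-\delta)F+\delta H$ is interior.

Consider a lie. By assumption, $\sum_i\lambda_ic_i\le0$ under $F$. If $c_i<0$
for some $i$ with $\lambda_i>0$, then the lie still hurts $i$ under $F_\delta$
for small $\delta$. Otherwise $c_1=0$, and the lie hurts player 1 under
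$F_\delta$, by the choice of $H$. So, for all small $\delta$, every lie has an
objector other than $n$ at $\eps=1$. By Proposition~\ref{pro:pairs} and
Theorem~\ref{thm:suff}, $F_\delta$ is $1$-implementable.
\end{proof}

We can now say exactly which accounting constraints allow a designer to make
payments depend on the state in an arbitrary way. Given a linear subspace $L$
of $\R^n$, an \emph{$L$-payment rule} is a rule whose lottery is the same in
all states and whose transfer vectors all lie in $L$.

\begin{theorem}\label{thm:payments}
Fix a separating environment with at least $n+1$ states, a number
$\eps\in(0,1]$, and a linear subspace $L$ of $\R^n$. The following are
equivalent:
\begin{enumerate}
\item[(a)] every $L$-payment rule is virtually $\eps$-implementable;
\item[(b)] there are a nonempty proper subset $I$ of the players and weights
$\lambda_i>0$ for $i\in I$ such that $\sum_{i\in I}\lambda_it_i=0$ for all
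$t\in L$;
\item[(c)] every $L$-payment rule is virtually $1$-implementable.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the implications in a cycle.

\paragraph{(a) $\Rightarrow$ (b):}
By Gordan's theorem, a linear subspace of $\R^{n-1}$ either contains a vector
with all coordinates positive, or is orthogonal to a nonzero nonnegative
vector. Suppose that (b) fails. Apply the theorem to the projection of $L$ that
omits coordinate $i$. The second alternative would give (b), so there is
$z^i\in L$ with $z_j^i>0$ for all $j\ne i$. After scaling, we can assume that
$z_j^i>2D/\eps$. Choose distinct states $\theta_0,\ldots,\theta_n$. Let
$t(\theta_i)=-z^i$ for $i=1,\ldots,n$, and let $t=0$ in all other states. Then
$c_j(\theta_i,\theta_0)=z_j^i$. By Theorem~\ref{thm:obstruction}, (a) fails.

\paragraph{(b) $\Rightarrow$ (c):}
Let $\lambda_i=0$ for $i\notin I$. For an $L$-payment rule,
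$\sum_i\lambda_iu_i(F(\theta'),\theta)$ does not depend on $\theta'$, so
Proposition~\ref{pro:welfare} applies.

\paragraph{(c) $\Rightarrow$ (a):}
A mechanism that works at translucency 1 works at translucency $\eps$.
\end{proof}

The space $\{t:t_1+\cdots+t_n=0\}$ fails (b), for every $n\ge2$. The space
$\{t:t_1+\cdots+t_{n-1}=0\}$ satisfies it, although the last player's payment
is unconstrained and she may have a very large interest in the verdict.

\section{Discussion}

For a given game, translucency can help the players by making cooperation
rational. For a designer, it creates two problems. The players may cooperate in
a lie that benefits all of them; this is what $\eps$-monotonicity rules out.
And if each player is needed, in some state, to expose the same lie, then the
protections that they must be offered can combine into an outcome that the
designer cannot eliminate. One separating player who is not needed as a
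challenger removes the second problem entirely.

Our characterizations are exact for injective rules when a separating player
has a twin, and for linear spaces of payments in separating environments with
more states than players. We have not characterized the implementability of an
individual rule when every player is needed as a challenger.
Proposition~\ref{pro:nec} and Theorem~\ref{thm:obstruction} give necessary
conditions in that case, but we do not claim that they are jointly sufficient.
They also apply when no player is separating, where we have no general
construction.

Finally, our mechanism uses large fines and unbalanced transfers at profiles
that do not survive. The impossibility results hold even though such transfers
are allowed, but they use the finiteness of the mechanism. It would be
interesting to know what can be implemented with bounded fines, and what
happens when the players do not all know the state.

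\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{AM}
Abreu, D. and H. Matsushima (1992).
Virtual implementation in iteratively undominated strategies: complete
information. \emph{Econometrica} 60, 993--1008.

\bibitem[Bergemann et~al.(2011)]{BMT}
Bergemann, D., S. Morris, and O. Tercieux (2011).
Rationalizable implementation. \emph{Journal of Economic Theory} 146,
1253--1274.

\bibitem[Capraro and Halpern(2014)]{CH}
Capraro, V. and J.~Y. Halpern (2014).
Translucent players: explaining cooperative behavior in social dilemmas.
arXiv:1410.3363.

\bibitem[Chen et~al.(2021)]{CKSX}
Chen, Y.-C., T. Kunimoto, Y. Sun, and S. Xiong (2021).
Rationalizable implementation in finite mechanisms.
\emph{Games and Economic Behavior} 129, 181--197.

\bibitem[Friedman(1971)]{Friedman}
Friedman, J.~W. (1971).
A non-cooperative equilibrium for supergames.
\emph{Review of Economic Studies} 38, 1--12.

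\bibitem[H\"afner et~al.(2025)]{HPZ}
H\"afner, S., M. Pycia, and H. Zeng (2025).
Mechanism design with information leakage. arXiv:2511.00715.

\bibitem[Halpern and Pass(2013)]{HP}
Halpern, J.~Y. and R. Pass (2013).
Game theory with translucent players. arXiv:1308.3778.

\bibitem[Li(2017)]{Li}
Li, S. (2017).
Obviously strategy-proof mechanisms. \emph{American Economic Review} 107,
3257--3287.

\bibitem[Maskin(1999)]{Maskin}
Maskin, E. (1999).
Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66,
23--38.

\bibitem[Penta and Zuazo-Garin(2022)]{PZ}
Penta, A. and P. Zuazo-Garin (2022).
Rationalizability, observability, and common knowledge.
\emph{Review of Economic Studies} 89, 948--975.

\bibitem[Salcedo(2013)]{Salcedo}
Salcedo, B. (2013).
Implementation without commitment in moral hazard environments.
arXiv:1303.0916.

\bibitem[Xiong(2023)]{Xiong}
Xiong, S. (2023).
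Rationalizable implementation of social choice functions: complete
characterization. \emph{Theoretical Economics} 18, 197--230.

\end{thebibliography}

\end{document}
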